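# On metric regularity in spaces of continuous functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Uniform metric regularity along a continuous solution of a parametric generalized equation does not guarantee that a perturbed equation has a nearby continuous solution. We find the missing pointwise condition. To a closed subset of a Euclidean space we attach increasing normal cones of index $k=0,1,\dots$ The cone of index 0 is the limiting normal cone, and that of index 1 also records mountain passes. For a finite-dimensional mapping with closed graph, the coderivative of index $k$ bounds the regularity modulus in the space of continuous functions on $[0,1]^k$. The bound is exact if the graph is locally $(k-1)$-connected, for example convex, semialgebraic or a manifold. We prove calculus rules and a formula for polyhedral sets. It follows that, for rational polyhedral data, regularity at a constant solution is decidable for $k=1$ and undecidable for $k=2$. For locally connected graphs, we characterize regularity, uniform over subintervals, of a differential generalized equation with continuous controls. If the graph is a Lipschitz manifold of the same dimension as the range space, the coderivative of index 1 characterizes strong regularity.

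## 1. Introduction

We study continuous solutions of the parametric generalized equation

$$p(t)\in\sigma(t,u(t))+F(u(t))\quad\text{for all }t\in K,\tag{1}$$

where $K$ is an interval or a compact polyhedron, $\sigma$ is smooth in $u$, and $F:\mathbb R^m\rightrightarrows\mathbb R^d$ has a closed graph. We ask when a small continuous change of $p(\cdot)$ can be matched by a proportionally small continuous change of $u(\cdot)$. This is (metric) regularity of (1) in spaces of continuous functions.

Cibulka, Preininger and Roubal [1] proved that regularity at every point of a continuous path is automatically uniform. Continuing [2], they also compared pointwise regularity with regularity in function spaces. The function-space results of these papers rest on strong regularity or on convexity of the constraint set.

A measurable solution can be corrected separately at each $t$, but a continuous one cannot. Consider the constraint $p(t)\le|u(t)|$ on $[-1,1]$. The mapping $u\mapsto|u|-\mathbb R_+$ is globally regular, and $\bar u(t)=t$ is feasible for $p=0$. For a constant $p>0$, no continuous function close to $\bar u$ is feasible, because every such function has a zero.

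In the second section, we introduce normal cones which detect obstructions of this kind. A Fréchet normal to a set is the gradient of a smooth function at a local maximizer on the set. We admit, more generally, critical points of index at most $k$, in a purely topological sense.

In the third section, we prove the main result, Theorem 3.1. For $K=[0,1]^k$ and a locally $(k-1)$-connected graph, the regularity modulus of (1) *equals* the supremum over $t$ of the norms of the inverse coderivatives of index $k$. For an arbitrary closed graph, the same coderivative characterizes solvability with a pointwise error estimate. The case $k=0$ is the criterion of Mordukhovich [3].

In the fourth section, we derive calculus rules and compute the cones for polyhedral sets. For complementarity constraints they interpolate between the sign conditions of M-stationarity and C-stationarity. We also show that no algorithm decides regularity in $C([0,1]^2)$, even for one piecewise linear inequality.

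In the fifth section, we characterize strong regularity for a class of mappings that includes variational inequalities with Lipschitz data over arbitrary closed convex sets. We then treat the differential generalized equations of [1,2] with continuous controls.

Several ideas come from other areas.

- Our cones are homotopy analogues of the truncated microsupport of Kashiwara, Monteiro Fernandes and Schapira [4]. Vichery [5] used the microsupport to define a subdifferential.
- Lemma 2.4 is modelled on the non-characteristic deformation lemma [6, Proposition 2.7.2].
- Extension over skeleta is the method of Michael's finite-dimensional selection theorem [7]. That theorem assumes equi-local connectedness of the solution sets and gives no exact modulus.
- Property (ii) of Theorem 2.6 is a relative of the weak slope [8–10], restricted to families of dimension $k$.

We do not know of an earlier pointwise characterization of regularity in spaces of continuous functions for general non-convex mappings.

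**Basic notation.** The closed ball with centre $z$ and radius $r$ is $\mathbb B_r(z)$. Finite-dimensional spaces are Euclidean, and $C(K,\mathbb R^m)$ carries the maximum norm. A mapping $M$ between Banach spaces is *regular at $\bar x$ for $\bar y\in M(\bar x)$* if, for some $\kappa$,
$$d(x,M^{-1}(y))\le\kappa\,d(y,M(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$
The infimum of such $\kappa$ is $\operatorname{reg}(M;\bar x\,|\,\bar y)$. It is also the modulus of the Aubin property of $M^{-1}$ [11]. The mapping is *strongly regular* if $M^{-1}$ has a single-valued Lipschitz localization around $(\bar y,\bar x)$.

A *map* is a continuous function. A *$k$-complex* is the underlying space of a finite simplicial complex of dimension at most $k$. We put $D^j:=[0,1]^j$, so that $D^0$ is a point and $\partial D^0=\emptyset$. A set $A$ is *$(k-1)$-connected* if every map $\partial D^j\to A$ with $0\le j\le k$ extends to a map $D^j\to A$. For $j=0$ this says that $A\ne\emptyset$.

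A closed set $S\subset\mathbb R^N$ is *locally $(k-1)$-connected*, or $LC^{k-1}$, if each neighbourhood $U$ of a point of $S$ contains a neighbourhood $V$ such that every map $\partial D^j\to S\cap V$, $j\le k$, extends to a map $D^j\to S\cap U$. For $k=0$ this is no restriction, and for $k=1$ it is local connectedness. Closed convex sets, semialgebraic sets and topological manifolds have the property for all $k$. We use two standard facts about such sets [12, Chapter V].

**(L1)** Each neighbourhood $U$ of a point of $S$ contains a neighbourhood $V$ such that every map from a subcomplex of a $k$-complex into $S\cap V$ extends to a map of the whole complex into $S\cap U$.

**(L2)** Given a compact $E\subset S$ and $\eta>0$, there is $\delta>0$ such that any two $\delta$-close maps of a $(k-1)$-complex into $E$ are joined by a homotopy in $S$ which moves each point by less than $\eta$.

## 2. Normal cones of index $k$

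Fix an integer $k\ge0$.

**Definition 2.1:** Consider subsets $B\subset A$ and $B'\subset A'$ of $\mathbb R^N$ with $A\subset A'$ and $B\subset B'$. A *$j$-cell in $(A,B)$* is a map $\gamma:D^j\to A$ with $\gamma(\partial D^j)\subset B$. For $j\le k$, it can be *compressed into $B'$ within $A'$* if there is a map $\gamma':D^j\to B'$ which agrees with $\gamma$ on $\partial D^j$ and, when $j<k$, is homotopic to $\gamma$ in $A'$ relative to $\partial D^j$.

All cells below have dimension at most $k$.

**Definition 2.2:** Let $S\subset\mathbb R^N$ be closed, let $\varphi$ be a real function continuous near $z\in S$, and put $S_+:=\{z'\in S\mid\varphi(z')>\varphi(z)\}$.

(i) The point $z$ is *$k$-passable* for $\varphi$ if each neighbourhood $U$ of $z$ contains a neighbourhood $V$ such that every cell in $(S\cap V,S_+\cap V)$ can be compressed into $S_+\cap U$ within $S\cap U$. Otherwise $z$ is *$k$-critical*.

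(ii) The cone $\widehat N^k_S(z)$ consists of the gradients $\nabla\varphi(z)$ of all $C^1$ functions for which $z$ is $k$-critical.

(iii) The *normal cone of index $k$*, denoted by $N^k_S(z)$, consists of the limits of sequences $\xi_l\in\widehat N^k_S(z_l)$ with $S\ni z_l\to z$.

(iv) If $F:\mathbb R^m\rightrightarrows\mathbb R^d$ has a closed graph and $p\in F(u)$, the *coderivative of index $k$* and the norm of its inverse are
$$D^*_kF(u|p)(p^*):=\{u^*\mid(u^*,-p^*)\in N^k_{\operatorname{gph}F}(u,p)\},$$
$$\nu_k(F;u\,|\,p):=\sup\{\|p^*\|\mid u^*\in D_k^*F(u|p)(p^*),\ \|u^*\|\le1\}.$$

A point is 0-critical exactly when it is a local maximizer. Hence $N^0_S$ is the limiting normal cone [13, Theorem 6.11]. If $S$ is locally connected, a 1-critical point is either a local maximizer or a point at which $S_+$ is locally disconnected, that is, a mountain pass of $-\varphi$. A non-degenerate critical point on a smooth manifold is $k$-critical exactly when the Hessian has at most $k$ positive eigenvalues.

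Clearly $N^k_S\subset N^{k+1}_S$, and $z\mapsto N^k_S(z)$ has a closed graph. Thus $\nu_k$ is finite if and only if $0\in D_k^*F(u|p)(p^*)$ implies $p^*=0$. Both $\widehat N^k$ and $N^k$ transform like gradients under $C^1$ diffeomorphisms. In particular, for $f$ of class $C^1$,

$$D_k^*(f+F)(u|f(u)+p)(p^*)=\nabla f(u)^Tp^*+D_k^*F(u|p)(p^*).\tag{2}$$

We need three lemmas. The first is the usual construction of a homotopy over skeleta.

**Lemma 2.3:** *Let $P$ be a locally finite simplicial complex of dimension at most $k$, let $L$ be a subcomplex, and let $\gamma:P\to\mathbb R^N$ be a map. Suppose that to each simplex $\Delta$ not in $L$ there correspond sets $A_\Delta,B_\Delta,A'_\Delta,B'_\Delta$ as in Definition 2.1 such that*

(a) *$\gamma(\Delta)\subset A_\Delta$ and $\gamma(\Delta\cap L)\subset B_\Delta$;*

(b) *$A'_\Gamma\subset A_\Delta$ and $B'_\Gamma\subset B_\Delta$ for each proper face $\Gamma$ of $\Delta$ not in $L$;*

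(c) *every cell of dimension $\dim\Delta$ in $(A_\Delta,B_\Delta)$ can be compressed into $B'_\Delta$ within $A'_\Delta$.*

*Then there is a map $\gamma'$ on $P$, equal to $\gamma$ on $L$, with $\gamma'(\Delta)\subset B'_\Delta$ for each $\Delta$ not in $L$. If $\dim P<k$, then $\gamma$ and $\gamma'$ are joined by a homotopy which is stationary on $L$ and keeps each such $\Delta$ in $A'_\Delta$.*

**Proof:** Start with the stationary homotopy on $L$ and proceed by induction on $j=\dim\Delta$. The homotopy is already defined on $(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$. This set is a $j$-dimensional disc with boundary $\partial\Delta\times\{1\}$. By (a) and (b), we obtain a $j$-cell in $(A_\Delta,B_\Delta)$. Its compression defines $\gamma'$ on $\Delta\times\{1\}$. If $j<k$, the accompanying homotopy fills $\Delta\times[0,1]$ within $A'_\Delta$. If $j=k$, no filling is needed, since $\Delta$ is not a proper face of any simplex. ∎

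**Lemma 2.4:** *Let $S\subset\mathbb R^N$ be closed, let $O\subset\mathbb R^N$ be open, and let $\varphi$ and $\chi\ge0$ be continuous functions on $\mathbb R^N$. Put*
$$\Omega_s:=\{z\in S\cap O\mid\varphi(z)+s\chi(z)>0\},\qquad E:=\operatorname{cl}(\Omega_1\setminus\Omega_0).$$
*Suppose that $E$ is a compact subset of $O$ and that, for each $s\in[0,1]$, every zero of $\varphi+s\chi$ in $E$ is $k$-passable for this function. Let $A$ be an open set containing $\Omega_1\cup E$. Then every cell in $(\Omega_1,\Omega_0)$ can be compressed into $\Omega_0$ within $S\cap A$.*

**Proof:** Fix a $j$-cell $\gamma$. Let $\Sigma$ be the set of $s\in[0,1]$ such that $\gamma$ can be compressed into $\Omega_s$ within $S\cap A$. Then $1\in\Sigma$. If $s>0$, a compact subset of $\Omega_s$ lies in $\Omega_{s'}$ for some $s'<s$. It therefore suffices to show that $\bar s:=\inf\Sigma$ belongs to $\Sigma$.

Put $\psi:=\varphi+\bar s\chi$, $S_+:=S\cap\{\psi>0\}$ and $Z:=E\cap\{\psi=0\}$. For $s\ge\bar s$ we have
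$$\Omega_s\setminus\Omega_{\bar s}\subset\{z\in E\mid\psi(z)\le0\le\varphi(z)+s\chi(z)\}.$$
The compact sets on the right decrease to $Z$ as $s\downarrow\bar s$. If $Z=\emptyset$, then $\Omega_s=\Omega_{\bar s}$ for $s\ge \bar s$ near $\bar s$, and we are done.

Suppose that $Z\neq\emptyset$. By passability and a finite covering of $Z$, for each $\eta>0$ there is $\rho(\eta)\in(0,\eta)$ with the following property. For every $z\in Z$, each cell in $(S,S_+)$ with values in $\mathbb B_{\rho(\eta)}(z)$ can be compressed into $S_+\cap\mathbb B_\eta(z)$ within $S\cap\mathbb B_\eta(z)$.

Choose $r_{k+1}>0$ with $Z+\mathbb B_{r_{k+1}}(0)\subset A\cap O$, and put $r_i:=\rho(r_{i+1})/3$ for $i=k,\dots,0$. Pick $s\in\Sigma$ such that $\Omega_s\setminus\Omega_{\bar s}\subset Z+\mathbb B_{r_0/2}(0)$. Replace $\gamma$ by its compression into $\Omega_s$.

Triangulate $D^j$ so that the image of each simplex has diameter less than $r_0/2$. The simplices mapped into $\Omega_{\bar s}$ form a subcomplex $L\supset\partial D^j$. For any other simplex $\Delta$ there is $z_\Delta\in Z$ with $\gamma(\Delta)\subset\mathbb B_{r_0}(z_\Delta)$. With $i=\dim\Delta$, put
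$$A_\Delta:=S\cap\mathbb B_{3r_i}(z_\Delta),\qquad A'_\Delta:=S\cap\mathbb B_{r_{i+1}}(z_\Delta),$$
and let $B_\Delta,B'_\Delta$ be the intersections of these sets with $S_+$.

Conditions (a) and (c) of Lemma 2.3 hold by construction. Condition (b) holds because $\|z_\Gamma-z_\Delta\|\le2r_0$ for every face $\Gamma$ of $\Delta$ not in $L$. The lemma compresses $\gamma$ into $S_+\cap O=\Omega_{\bar s}$ within $S\cap A$. Hence $\bar s\in\Sigma$. ∎

**Lemma 2.5:** *Let $P$ be an open subset of a $k$-complex and let $\gamma:P\to S\subset\mathbb R^N$ be a map. Let $\Psi_t$, $t\in P$, be homeomorphisms of $\mathbb R^N$ such that $\Psi_t(v)$ and $\Psi_t^{-1}(v)$ are continuous in $(t,v)$, and put $S_t:=\Psi_t^{-1}(S)$. Let $B_i\subset A_i$, $0\le i\le2k+2$, be bounded open sets with $\operatorname{cl}A_i\subset A_{i+1}$ and $\operatorname{cl}B_i\subset B_{i+1}$. Suppose that, for each $t\in P$,*

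(a) *$\gamma(t)\in\Psi_t(A_0)$;*

(b) *for $j\le k$, every $j$-cell in $(S_t\cap A_{2j},S_t\cap B_{2j})$ can be compressed into $S_t\cap B_{2j+1}$ within $S_t\cap A_{2j+1}$.*

*Then there is a map $\gamma':P\to S$ with $\gamma'(t)\in\Psi_t(B_{2k+2})$ for all $t\in P$.*

**Proof:** By continuity and compactness, each point of $P$ has a neighbourhood in which all $t,t'$ satisfy
$$\gamma(t')\in\Psi_t(A_0),\qquad\Psi_{t'}(A_i)\subset\Psi_t(A_{i+1}),\qquad\Psi_{t'}(B_i)\subset\Psi_t(B_{i+1})$$
for $0\le i\le2k+1$. Take a locally finite triangulation of $P$ with each simplex contained in one of these neighbourhoods.

For a $j$-simplex $\Delta$ choose $t_\Delta\in\Delta$. Let $A_\Delta,B_\Delta,A'_\Delta,B'_\Delta$ be the intersections of $S$ with the images of $A_{2j},B_{2j},A_{2j+1},B_{2j+1}$ under $\Psi_{t_\Delta}$. Lemma 2.3 applies with $L=\emptyset$. For $t\in\Delta$ it gives $\gamma'(t)\in\Psi_{t_\Delta}(B_{2k+1})\subset\Psi_t(B_{2k+2})$. ∎

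Although Definition 2.2 contains no estimates, the absence of a normal implies ascent at a linear rate.

**Theorem 2.6:** *Let $S\subset\mathbb R^N$ be closed, $\bar z\in S$ and $\xi\in\mathbb R^N$. The following statements are equivalent:*

(i) *$\xi\notin N^k_S(\bar z)$;*

(ii) *there are $c,r>0$ such that, for every $k$-complex $K$ and all maps $\gamma:K\to S\cap\mathbb B_r(\bar z)$ and $w:K\to[0,r]$, there is a map $\gamma':K\to S$ with*
$$\|\gamma'(t)-\gamma(t)\|\le cw(t)\quad\text{and}\quad\langle\xi,\gamma'(t)-\gamma(t)\rangle\ge w(t)\quad\text{for all }t\in K.\tag{3}$$

*If $S$ is $LC^{k-1}$, they are also equivalent to*

(iii) *the property in* (ii) *holds for $K=D^k$ and constant $w$.*

**Proof:** Assume (i). There is $\eta>0$ such that $\widehat N_S^k(z)\cap\mathbb B_\eta(\xi)=\emptyset$ for all $z\in S\cap\mathbb B_\eta(\bar z)$. Choose a $C^1$ function $\chi\ge0$ with $\chi(0)=3$ and $\|\nabla\chi\|\le\eta$ which vanishes outside some ball $\mathbb B_R(0)$. Put
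$$A_i:=\{v\mid\|v\|<R+1+i,\ \langle\xi,v\rangle+\chi(v)>1+2^{-i}\}.$$
Define $B_i$ in the same way with $\chi$ omitted. Let $c:=R+2k+3$ and $r:=\eta/(1+c)$.

Given $\gamma$ and $w$, put $P:=\{w>0\}$ and $\Psi_t(v):=\gamma(t)+w(t)v$. Condition (a) of Lemma 2.5 holds since $0\in A_0$. To obtain (b), apply Lemma 2.4 to $S_t$ with
$$O:=\{\|v\|<R+1+2j\},\qquad\varphi:=\langle\xi,\cdot\rangle-1-2^{-2j},\qquad A:=A_{2j+1}.$$
Here $E\subset\mathbb B_R(0)$, so $\Psi_t(E)\subset\mathbb B_\eta(\bar z)$. The gradient of $\varphi+s\chi$ lies in $\mathbb B_\eta(\xi)$, which gives passability. Lemma 2.5 yields (3) on $P$. By the first inequality in (3), putting $\gamma':=\gamma$ outside $P$ gives a continuous function. This proves (ii), and (ii) clearly implies (iii).

For the converse implications, fix $z\in S$ with $\|z-\bar z\|<r$. Fix also a $C^1$ function $\varphi$ with $\varphi(z)=0$ and $\|\nabla\varphi(z)-\xi\|<1/(2c)$. It suffices to show that $z$ is $k$-passable. Let $U\subset\mathbb B_r(\bar z)$ be any ball centred at $z$ on which $\|\nabla\varphi-\xi\|\le1/(2c)$. For maps with values in $U$, (3) implies
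$$\varphi\circ\gamma'\ge\varphi\circ\gamma+w/2.\tag{4}$$
Let $U_0\subset U$ be a concentric ball, specified below. Choose $\mu\in(0,r/4)$ and a neighbourhood $V$ of $z$ such that $|\varphi|\le\mu$ on $V$ and $V+\mathbb B_{4c\mu}(0)\subset U_0$. Let $\gamma$ be a $j$-cell in $(S\cap V,S_+\cap V)$. Pick $\varepsilon\in(0,\mu]$ with $\varphi\circ\gamma\ge\varepsilon$ on $\partial D^j$.

Assume (ii) and take $U_0:=U$. The function $w:=2\max\{0,\varepsilon-\varphi\circ\gamma\}$ vanishes on $\partial D^j$ and is at most $4\mu$. By (3) and (4), the corresponding $\gamma'$ has values in $S_+\cap U$ and agrees with $\gamma$ on $\partial D^j$. If $j<k$, apply (ii) instead on $D^j\times[0,1]$, to the map $(t,s)\mapsto\gamma(t)$ and the weight $sw(t)$. This gives $\gamma'$ together with the required homotopy.

Finally, assume (iii) and let $S$ be $LC^{k-1}$. Choose a ball $U_1\subset U$ centred at $z$ such that all maps $\partial D^i\to S\cap U_1$, $i\le k$, extend in $S\cap U$. Let $U_0$ have half its radius. Property (iii) also holds on $D^j$, which is a retract of $D^k$.

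Apply it $l$ times with $w=4\mu/l$ to obtain maps $\gamma=\gamma_0,\dots,\gamma_l$ into $S\cap U_0$. By (4), $\varphi\circ\gamma_l\ge\mu$. Moreover, all their restrictions to $\partial D^j$ have values in the compact set $S\cap U_0\cap\{\varphi\ge\varepsilon\}$. For large $l$, (L2) joins consecutive restrictions by homotopies in $S_+\cap U_1$. Attaching these homotopies to $\gamma_l$ as a collar gives a map $\gamma':D^j\to S_+\cap U_1$ equal to $\gamma$ on $\partial D^j$. If $j<k$, the choice of $U_1$ makes $\gamma$ and $\gamma'$ homotopic in $S\cap U$ relative to $\partial D^j$. ∎

## 3. The regularity criterion

**Standing assumptions (SA).** The mapping $F:\mathbb R^m\rightrightarrows\mathbb R^d$ has a closed graph and $K$ is a $k$-complex. The function $\sigma:K\times\mathbb R^m\to\mathbb R^d$ and its derivative $\nabla_u\sigma$ are continuous. We put $G_t:=\sigma(t,\cdot)+F$ and define $\mathcal G:C(K,\mathbb R^m)\rightrightarrows C(K,\mathbb R^d)$ by
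$$\mathcal G(u):=\{p\in C(K,\mathbb R^d)\mid p(t)\in G_t(u(t))\text{ for all }t\in K\}.$$
A pair with $\bar p\in\mathcal G(\bar u)$ is given, and
$$\bar\nu:=\sup_{t\in K}\nu_k(G_t;\bar u(t)\,|\,\bar p(t)).$$

By (2), compactness of $K$ and closedness of the graph of $N^k_{\operatorname{gph}F}$, we have $\bar\nu<\infty$ if and only if
$$0\in D_k^*G_t(\bar u(t)|\bar p(t))(p^*)\ \Longrightarrow\ p^*=0\qquad\text{for each }t\in K.\tag{5}$$

**Theorem 3.1:** *Suppose that (SA) holds.*

(i) *For each $\kappa>\bar\nu$ there is $a>0$ with the following property. Whenever $u\in\mathbb B_a(\bar u)$, $p,p'\in\mathbb B_a(\bar p)$ and $p\in\mathcal G(u)$, there is $u'\in\mathcal G^{-1}(p')$ with*
$$\|u'(t)-u(t)\|\le\kappa\|p'(t)-p(t)\|\quad\text{for all }t\in K.\tag{6}$$
*In particular, $\operatorname{reg}(\mathcal G;\bar u\,|\,\bar p)\le\bar\nu$.*

(ii) *If $K=[0,1]^k$ and $\operatorname{gph}F$ is $LC^{k-1}$, then*
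$$\operatorname{reg}(\mathcal G;\bar u\,|\,\bar p)=\bar\nu.$$
*In this case $\mathcal G$ is regular at $\bar u$ for $\bar p$ if and only if (5) holds.*

**Proof:** Put $S:=\operatorname{gph}F$.

(i) Choose $\bar\nu<\kappa_1<\kappa_2<\kappa_3<\kappa$ and let $\theta:=1-\kappa_3/\kappa$. There is $\eta>0$ such that
$$\|p^*\|\le\kappa_1\|u^*\|\quad\text{for all }(u^*,p^*)\in\widehat N^k_{\operatorname{gph}G_t}(z)\tag{7}$$
whenever $t\in K$ and $z\in\operatorname{gph}G_t\cap(\mathbb B_\eta(\bar u(t))\times\mathbb B_\eta(\bar p(t)))$. Indeed, otherwise we obtain a sequence of normals with $\|p^*_l\|=1$ and $\|u_l^*\|<1/\kappa_1$, at parameters $t_l\to t$ and points tending to $(\bar u(t),\bar p(t))$. Transfer them to $S$ as in (2), pass to a limit and transfer back. This gives $\bar\nu\ge\kappa_1$, a contradiction.

Since $\kappa_2>\kappa_1$, there is a $C^1$ function $\chi:\mathbb R^m\to[0,1]$ which vanishes outside $\mathbb B_{\kappa_2}(0)$ and satisfies $\chi(0)=1$ and $\|\nabla\chi\|<1/\kappa_1$. Choose
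$$\kappa_2<R_0<\dots<R_{2k+2}=\kappa_3,\qquad0<\delta_0<\dots<\delta_{2k+2}=\theta,$$
and define subsets of $\mathbb R^m\times\mathbb R^d$ by
$$A_i:=\{(v,q)\mid\|v\|<R_i,\ \|q\|<\delta_i+\chi(v)\},\qquad B_i:=\{(v,q)\mid\|v\|<R_i,\ \|q\|<\delta_i\}.$$

We prove the following claim. *Let $p\in\mathcal G(u)$, let $p'$ be continuous and put $w(t):=\|p'(t)-p(t)\|$. Suppose that*
$$\|u(t)-\bar u(t)\|+\kappa w(t)\le\eta\quad\text{and}\quad\|p'(t)-\bar p(t)\|+2w(t)\le\eta\quad\text{on }K.\tag{8}$$
*Then there is $(u_1,p_1)\in\operatorname{gph}\mathcal G$ such that*
$$\|u_1(t)-u(t)\|\le\kappa_3w(t)\quad\text{and}\quad\|p_1(t)-p'(t)\|\le\theta w(t)\quad\text{on }K.\tag{9}$$

For $t\in P:=\{w>0\}$, put $\gamma(t):=(u(t),p(t)-\sigma(t,u(t)))\in S$ and
$$\Psi_t(v,q):=\big(u(t)+w(t)v,\ p'(t)+w(t)q-\sigma(t,u(t)+w(t)v)\big).$$
Then
$$S_t=\Psi_t^{-1}(S)=\frac{\operatorname{gph}G_t-(u(t),p'(t))}{w(t)}.$$
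The point $\Psi_t^{-1}(\gamma(t))$ has the form $(0,q)$ with $\|q\|=1$, so it belongs to $A_0$.

Apply Lemma 2.4 to $S_t$ and the function $(v,q)\mapsto\chi(v)$, with
$$O:=\{(v,q)\mid\|v\|<R_{2j}\},\qquad\varphi(v,q):=\delta_{2j}-\|q\|,\qquad A:=A_{2j+1}.$$
The set $E$ is contained in $\{\|v\|\le\kappa_2,\ \delta_{2j}\le\|q\|\le2\}$, so it is a compact subset of $O$. Near $E$ the function $\varphi+s\chi$ is $C^1$, with gradient $(s\nabla\chi(v),-q/\|q\|)$. This vector violates the inequality in (7). By (8), the points of $E$ correspond to points of $\operatorname{gph}G_t$ at which (7) holds. Hence they are $k$-passable.

Thus both conditions of Lemma 2.5 are satisfied. Write the resulting map as $\gamma'=(u_1,p_1-\sigma(\cdot,u_1))$. The inclusion $\gamma'(t)\in\Psi_t(B_{2k+2})$ gives (9) on $P$. By (9), the extension by $(u,p)$ outside $P$ is continuous. The claim is proved.

Let $a:=\eta/(5+4\kappa)$ and take $u,p,p'$ as in (i), so that $w\le2a$. Starting from $(u_0,p_0):=(u,p)$, repeated use of the claim gives $(u_l,p_l)\in\operatorname{gph}\mathcal G$ with
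$$\|p_l(t)-p'(t)\|\le\theta^lw(t),\qquad\|u_{l+1}(t)-u_l(t)\|\le\kappa_3\theta^lw(t).$$
Since $\kappa_3/(1-\theta)=\kappa$, we have $\|u_l(t)-u(t)\|\le\kappa w(t)$. Hence (8) holds at every step. The sequence $(u_l)$ converges uniformly to a map $u'$ satisfying (6), and $p'\in\mathcal G(u')$ because $S$ is closed.

(ii) Suppose that $\operatorname{reg}(\mathcal G;\bar u\,|\,\bar p)<\kappa<\bar\nu$. There are $t_0\in K$ and $(u^*,p^*)\in N^k_{\operatorname{gph}G_{t_0}}(\bar u(t_0),\bar p(t_0))$ with $\|p^*\|=1$ and $\delta:=1-\kappa\|u^*\|>0$. Put
$$\bar z(t):=(\bar u(t),\bar p(t)-\sigma(t,\bar u(t))),\qquad M:=\nabla_u\sigma(t_0,\bar u(t_0)).$$
By (2), $\xi:=(u^*+M^Tp^*,p^*)\in N^k_S(\bar z(t_0))$. We reach a contradiction by verifying Theorem 2.6(iii) for $\xi$.

Take small cubes $Q\subset\operatorname{int}Q'\subset K$ close to $t_0$, and a small $r>0$. If $k=0$, take $Q=Q'=K$. Given $\gamma:D^k\to S\cap\mathbb B_r(\bar z(t_0))$, property (L1) yields a map $(u,y):K\to S$ which is a rescaled copy of $\gamma$ on $Q$ and equals $\bar z$ outside $Q'$. By the choice of $Q'$ and $r$, it can be made as close to $\bar z$ as we wish, uniformly in $\gamma$.

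Put $p:=y+\sigma(\cdot,u)$ and $p':=p+wp^*$, with a constant $w\in(0,r]$. Regularity gives $u'\in\mathcal G^{-1}(p')$ with $\|u'-u\|\le\kappa w$. Let $y':=p'-\sigma(\cdot,u')$, so that $(u',y')$ has values in $S$. If $Q'$ and $r$ were chosen small enough, continuity of $\nabla_u\sigma$ gives
$$y'-y=wp^*-M(u'-u)+e,\qquad\|e\|\le\delta w/2\quad\text{on }Q.$$
Consequently, on $Q$,
$$\langle\xi,(u'-u,y'-y)\rangle=w+\langle u^*,u'-u\rangle+\langle p^*,e\rangle\ge\delta w/2.$$
The displacement is at most a fixed multiple of $w$. After rescaling $w$, this is Theorem 2.6(iii). ∎

Local connectedness cannot be omitted from (ii). Let $\operatorname{gph}F\subset\mathbb R^2$ consist of the diagonal and the points $(1/i,0)$, $i\in\mathbb N$. Let $\sigma=0$ and $\bar u(t)=\bar p(t)=t$ on $[0,1]$. Then $\mathcal G$ is the identity near $\bar u$, although $F$ is not regular at 0 for 0. The pointwise estimate (6), on the other hand, can be characterized for every closed graph.

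**Definition 3.2:** A mapping $F$ is *regular in dimension $k$* at a point $\bar u$ for $\bar p\in F(\bar u)$ if there are $\kappa,a>0$ with the following property. For every $k$-complex $K$ and all maps
$$(u,p):K\to\operatorname{gph}F\cap(\mathbb B_a(\bar u)\times\mathbb B_a(\bar p)),\qquad p':K\to\mathbb B_a(\bar p),$$
there is a map $u'$ satisfying (6) and $p'(t)\in F(u'(t))$ on $K$.

**Corollary 3.3:** *For every $F:\mathbb R^m\rightrightarrows\mathbb R^d$ with closed graph, the infimum of the constants $\kappa$ in Definition 3.2 equals $\nu_k(F;\bar u\,|\,\bar p)$.*

**Proof:** For $\sigma=0$ and a constant reference pair, the numbers $\eta$ and $a$ in the proof of Theorem 3.1(i) do not depend on $K$. This gives one inequality.

Conversely, let $\kappa$ be admissible and let $\delta:=\|p^*\|-\kappa\|u^*\|>0$. The choice $p':=p+wp^*/(\delta\|p^*\|)$ yields (3) for $\xi=(u^*,p^*)$. Hence $\xi\notin N^k_{\operatorname{gph}F}(\bar u,\bar p)$ by Theorem 2.6. ∎

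**Remark 3.4:** Take $k=d$, a constant pair $(u,p)$, and for $p'$ the identity on a small cube around $\bar p$. For every $\kappa>\nu_d(F;\bar u\,|\,\bar p)$ we obtain a continuous local selection $s$ of $F^{-1}$ with $\|s(p)-\bar u\|\le\kappa\|p-\bar p\|$. This is a theorem of Bartle–Graves type without convexity. Such selections were previously obtained for Lipschitz functions with a surjective Clarke Jacobian [14].

## 4. Calculus and polyhedral sets

We denote the Clarke subdifferential by $\partial_C$.

**Proposition 4.1:** *Let the sets and the graph below be closed.*

(i) *If $S$ is convex, then $N^k_S$ is the normal cone of convex analysis.*

(ii) *$N^k_{S_1\times S_2}(z_1,z_2)\subset N^k_{S_1}(z_1)\times N^k_{S_2}(z_2)$.*

(iii) *If $N^k_{S_1}(z)\cap(-N^k_{S_2}(z))=\{0\}$, then $N^k_{S_1\cap S_2}(z)\subset N^k_{S_1}(z)+N^k_{S_2}(z)$.*

(iv) *If $f$ is locally Lipschitz, then*
$$D^*_k(f+F)(u|f(u)+p)(p^*)\subset\partial_C\langle p^*,f\rangle(u)+D_k^*F(u|p)(p^*).$$

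**Proof:** We use Theorem 2.6 throughout.

(i) One inclusion follows from $N^0_S\subset N^k_S$. If $\xi$ is not a convex normal at $z$, choose $z_1\in S$ with $2\delta:=\langle\xi,z_1-z\rangle>0$. Then $\gamma':=\gamma+(w/\delta)(z_1-\gamma)$ satisfies (3) for small $r$.

(ii) If one component of $\xi$ is not a normal, move only the corresponding component of $\gamma$.

(iii) Let $\xi$ lie outside the sum. Define
$$\Phi(z_1,z_2):=\{z_1-z_2\}\times(\langle\xi,z_1\rangle-\mathbb R_+)$$
on $S_1\times S_2$, with empty values elsewhere. Suppose that the coderivative $D_k^*\Phi$ at $(z,z)$ for $(0,\langle\xi,z\rangle)$ contains 0 at the argument $(y^*,-\lambda)$. By (2), (i) and (ii),
$$\lambda\ge0,\qquad\lambda\xi-y^*\in N^k_{S_1}(z),\qquad y^*\in N^k_{S_2}(z).$$
The choice of $\xi$ forces $\lambda=0$, and then the hypothesis gives $y^*=0$. Thus $\Phi$ is regular in dimension $k$. Given $\gamma$ with values in $S_1\cap S_2$, change the right-hand side at $(\gamma,\gamma)$ from $(0,\langle\xi,\gamma\rangle)$ to $(0,\langle\xi,\gamma\rangle+w)$. This gives (3) in $S_1\cap S_2$.

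(iv) If $u^*\notin\partial_C\langle p^*,f\rangle(u)$, there is $v$ such that $\langle u^*,v\rangle$ exceeds the Clarke derivative of $\langle p^*,f\rangle$ in the direction $v$ by 2. Moving the first coordinate by $wv$ along the graph shows that $(u^*,-p^*)\notin N^k_{\operatorname{gph}f}(u,f(u))$.

Now apply (ii) and (iii) to
$$S_1:=\{(u,p_1,p_2)\mid p_1=f(u)\},\qquad S_2:=\{(u,p_1,p_2)\mid p_2\in F(u)\}.$$
The qualification condition holds since $\partial_C\langle0,f\rangle=\{0\}$. If $u^*$ is outside the right-hand side of (iv), we conclude that $(u^*,-p^*,-p^*)$ is not a normal of index $k$ to $S_1\cap S_2$. The bi-Lipschitz map $(u,p_1,p_2)\mapsto(u,p_1+p_2)$ of this set onto $\operatorname{gph}(f+F)$ transfers (3) to the vector $(u^*,-p^*)$. ∎

A set is *polyhedral* if it is a finite union of closed convex polyhedra. Near any of its points $z$, such a set $S$ coincides with $z+T_S(z)$, where $T_S(z)$ is the tangent cone. It therefore suffices to consider polyhedral cones at the origin.

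Every polyhedral cone $X$ is the union of a finite simplicial fan. Let $\ell:X\to\mathbb R$ be linear on each cone of the fan. Write $v=v_++v_-$, where $v_+$ collects the terms of $v$ along generators on which $\ell>0$. Moving $v$ linearly to $v_+$ does not decrease $\ell$. Followed by a radial motion, it retracts $\{v\in X\mid\ell(v)>0\}$ by deformation onto $\{v_+\mid\ell(v_+)=1\}$. The latter is the subcomplex spanned by the generators with $\ell>0$. We call it the *positive complex*.

**Theorem 4.2:** *Let $S$ be a polyhedral cone, not necessarily convex. Then $\xi\in N^k_S(0)$ if and only if, for some $z\in S$, the set*
$$\{v\in T_S(z)\mid\langle\xi,v\rangle>0\}\tag{10}$$
*is not $(k-1)$-connected.*

**Proof:** Suppose that a map from $\partial D^j$, $j\le k$, into (10) has no extension. Scale it down and cone it off in $T_S(z)$. This gives arbitrarily small cells at $z$ which cannot be compressed near $z$. Hence $z$ is $k$-critical for $\langle\xi,\cdot\rangle$. The same holds at $\lambda z$ for all $\lambda>0$, so $\xi\in N^k_S(0)$.

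Conversely, suppose that all sets (10) are $(k-1)$-connected. Then $\xi\ne0$, and we may assume that $\|\xi\|=1$. We prove the following claim. *There is $c\ge1$ such that, for all $z\in S$, $\rho>0$ and $\lambda\le\rho$, with $W:=\{z'\mid\langle\xi,z'-z\rangle>\lambda\}$, every cell in $(S,S\cap W)$ with values in $\mathbb B_\rho(z)$ can be compressed into $S\cap W\cap\mathbb B_{c\rho}(z)$ within $S\cap\mathbb B_{c\rho}(z)$.*

First replace $S$ by one of its finitely many tangent cones $X$, and let $z=0$. If $\lambda<0$, cone off the boundary of the cell to the origin. If $\lambda\ge0$, move the boundary by the deformation above into $Y:=\{v_+\mid\langle\xi,v_+\rangle=2\rho\}$. This motion stays in $W$. Since $Y$ is $(k-1)$-connected, the boundary can be filled there.

We have $\|v_\pm\|\le c'\|v\|$ and $\|v_+\|\le c'\langle\xi,v_+\rangle$, with $c'$ depending only on the fan and $\xi$. So the construction stays in $\mathbb B_{c_0\rho}(0)$, for a constant $c_0\ge1$ common to all tangent cones. The homotopy required in Definition 2.1 exists because $X\cap\mathbb B_{c_0\rho}(0)$ is contractible.

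Now let $z\in S$ be arbitrary. Write $S$ as a union of faces of an arrangement of linear hyperplanes $H_1,\dots,H_l$. Choose $c_1$ such that the distance to the intersection of any subfamily is at most $c_1$ times the largest distance to its members. Put $\Lambda:=c_1+c_0(c_1+1)+1$.

One of the intervals $(\Lambda^i\rho,\Lambda^{i+1}\rho]$, $0\le i\le l$, contains none of the distances from $z$ to the hyperplanes. Let $\rho'$ be its left endpoint. Let $z'$ be the projection of $z$ onto the intersection of the hyperplanes at distance at most $\rho'$ from $z$, with $z'=z$ if there are none. Then $\|z-z'\|\le c_1\rho'$.

Put $\rho'':=(c_1+1)\rho'$. The remaining hyperplanes miss $\mathbb B_{c_0\rho''}(z')$. In this ball, therefore, $S$ is a closed cone with vertex $z'$, and it contains $z$. Hence $z'\in S$ and this cone is $z'+T_S(z')$. Moreover,
$$\mathbb B_\rho(z)\subset\mathbb B_{\rho''}(z'),\qquad\lambda+\langle\xi,z-z'\rangle\le\rho''.$$
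The case already treated gives the claim with $c:=\Lambda^{l+1}$.

Let $A_i$ be the open ball of radius $2(2c)^i$ around 0, and put $B_i:=A_i\cap\{\langle\xi,\cdot\rangle>1+2^{-i}\}$. Given $\gamma$ and $w$, the claim verifies the conditions of Lemma 2.5 on $\{w>0\}$ for $\Psi_t(v):=\gamma(t)+w(t)v$. We obtain Theorem 2.6(ii), and hence $\xi\notin N^k_S(0)$. ∎

**Example 4.3:** Let $S:=\{(a,b)\in\mathbb R^d\times\mathbb R^d\mid0\le a\perp b\ge0\}$. Each tangent cone is a product of $d$ factors, each consisting of two rays. The positive complex is therefore a join of $d$ sets with at most two points each.

The join is contractible if one of these sets is a singleton. Otherwise it is a sphere of dimension $q-1$, where $q$ is the number of two-point sets. That sphere fails to be $(k-1)$-connected exactly when $q\le k$. Hence
$$N_S^k(0)=\big\{(\alpha,\beta)\ \big|\ \alpha_i\beta_i\ge0\text{ for all }i,\ \ \#\{i\mid\alpha_i>0,\ \beta_i>0\}\le k\big\}.$$
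For $k=0$ these are the sign conditions of M-stationarity, and for $k\ge d$ those of C-stationarity. The same count of pairs enters the C-index of Jongen, Rückmann and Shikhman [15]. For continuous paths, one has to admit one positive pair.

Next, let $f:\mathbb R^m\to\mathbb R$ be continuous, piecewise linear and positively homogeneous, and put $F:=f-\mathbb R_+$. The graph of $F$ is invariant under downward translations, so its normals $(u^*,p^*)$ have $p^*\ge0$. For $p^*=1$, at a point of the graph of $f$, the set (10) retracts vertically onto its upper boundary. At interior points of $\operatorname{gph}F$ it is a half-space. Theorem 4.2 gives
$$\frac1{\nu_k(F;0\,|\,0)}=\min\big\{\|u^*\|\ \big|\ \{v\mid\langle u^*,v\rangle+f'(u;v)>0\}\text{ is not }(k-1)\text{-connected for some }u\big\}.\tag{11}$$

**Example 4.4:** Let $f(u):=|u_1|+\dots+|u_m|$. We use the same description by joins. The set in (11) fails to be $(k-1)$-connected exactly when $u$ has at most $k$ zero coordinates, $|u_i^*|<1$ at these coordinates, and $u_i^*=-\operatorname{sign}u_i$ at the others.

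Consequently, the regularity modulus at zero of the constraint $p(t)\le\sum_i|u_i(t)|$ in $C([0,1]^k)$ equals $1/\sqrt{m-k}$ for $k<m$. It is infinite for $k\ge m$. In particular, the properties in Definition 3.2 are distinct for different $k$.

**Corollary 4.5:** *Consider mappings $F:\mathbb R^m\rightrightarrows\mathbb R^d$ with $0\in F(0)$ whose graphs are polyhedral and given by rational data, the dimensions being part of the input. Let $\sigma=0$. Regularity of $\mathcal G$ at 0 for 0 is algorithmically decidable for $K=[0,1]$. It is undecidable for $K=[0,1]^2$, even when $d=1$.*

**Proof:** Theorem 3.1(ii) applies to polyhedral graphs. One can list the finitely many tangent cones in Theorem 4.2, triangulate them, and list the sign patterns of $\xi$ on their generators. For $k=1$, one checks whether each positive complex is non-empty and connected. Condition (5) then reduces to finitely many linear feasibility problems.

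For the second assertion, let $L$ be a finite simplicial complex with vertices $1,\dots,m$. Take the barycentric subdivision of the fan of orthants in $\mathbb R^m$. Its generators are the non-zero vectors $e\in\{-1,0,1\}^m$. Let $f$ be linear on its cones, with $f(e)=1$ if $e$ is the indicator vector of a simplex of $L$, and $f(e)=-1$ otherwise. The positive complex of $f$ is the barycentric subdivision of $L$.

If $u\ne0$, let $e$ be a generator of the smallest cone containing $u$. Then $f'(u;v+se)=f'(u;v)+sf(e)$ for all $s\in\mathbb R$. Since $f(e)\ne0$, the set $\{f'(u;\cdot)>0\}$ is homeomorphic to an open half-space.

By (11), $\nu_k(f-\mathbb R_+;0\,|\,0)$ is therefore finite if and only if $L$ is $(k-1)$-connected. For $k=2$, take for $L$ a triangulated presentation complex of a finitely presented group. Regularity then holds exactly when the group is trivial. This is undecidable by the Adian–Rabin theorem [16]. ∎

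The usual criteria in terms of graphical, limiting or Clarke derivatives are first-order statements about the graph, so for rational polyhedral data they are decidable by Tarski's theorem. No criterion of that kind can replace (5) when $k=2$.

## 5. Strong regularity and differential generalized equations

The limiting coderivative criterion does not distinguish regularity from strong regularity. The two properties coincide for variational inequalities with smooth data over polyhedral convex sets [17]; see [18] for recent work on definable prox-regular subdifferentials. For the following class of mappings, mountain passes account for the whole difference. We write $\mathcal H^s$ for Hausdorff measure.

**Theorem 5.1:** *Let $F:\mathbb R^m\rightrightarrows\mathbb R^d$ have a closed, locally connected graph with $\mathcal H^{d+1}(\operatorname{gph}F)=0$, and let $\bar p\in F(\bar u)$. Then $F$ is strongly regular at $\bar u$ for $\bar p$ if and only if*
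$$0\in D_1^*F(\bar u|\bar p)(p^*)\ \Longrightarrow\ p^*=0.$$

**Proof:** A strongly regular mapping is regular in every dimension, so necessity follows from Corollary 3.3.

Conversely, the condition gives regularity in dimension 1, with some constants $\kappa$ and $a$. Choose $b\in(0,a)$ such that any two points of the graph in $\mathbb B_b(\bar u)\times\mathbb B_b(\bar p)$ can be joined by a path in the graph within $\mathbb B_a(\bar u)\times\mathbb B_a(\bar p)$.

Let $p'\in\mathbb B_b(\bar p)$ and $u_0,u_1\in F^{-1}(p')\cap\mathbb B_b(\bar u)$. Join $(u_0,p')$ to $(u_1,p')$ by such a path, and apply Definition 3.2 with the constant right-hand side $p'$. By (6), the endpoints do not move. Hence $u_0$ and $u_1$ are joined by a path in $F^{-1}(p')$, and
$$\|u_0-u_1\|\le\mathcal H^1(F^{-1}(p')).$$

Eilenberg's inequality [19, 2.10.25] bounds the upper integral of $p'\mapsto\mathcal H^1(F^{-1}(p'))$ by a multiple of $\mathcal H^{d+1}(\operatorname{gph}F)=0$. Thus $F^{-1}(p')\cap\mathbb B_b(\bar u)$ has at most one point for almost every $p'\in\mathbb B_b(\bar p)$.

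If some $p'\in\operatorname{int}\mathbb B_b(\bar p)$ had two preimages in $\operatorname{int}\mathbb B_b(\bar u)$, regularity would give two preimages for all nearby values. This is impossible. So $F^{-1}$ has a localization which is nowhere multivalued, and together with regularity this is strong regularity. ∎

The hypotheses hold for $f+M$ with $f$ locally Lipschitz and $M$ maximal monotone on $\mathbb R^d$, because the graph is a $d$-dimensional Lipschitz manifold by Minty's parametrization. This covers variational inequalities over arbitrary closed convex sets.

Finally, consider the differential generalized equation
$$\dot x(t)=g(x(t),u(t)),\qquad0\in f(x(t),u(t))+F(u(t)),\qquad t\in[0,T].\tag{12}$$
Let $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ be $C^1$, and let $F$ have a closed graph. Fix a solution with $\bar x\in C^1$ and $\bar u$ continuous, and put $G_t:=f(\bar x(t),\cdot)+F$.

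For a non-degenerate interval $I=[t_1,t_2]\subset[0,T]$, consider pairs $(x,u)\in C^1(I,\mathbb R^n)\times C(I,\mathbb R^m)$ with $x(t_1)=\bar x(t_1)$. Define
$$H_I(x,u):=\{\dot x-g(x,u)\}\times\{p\in C(I,\mathbb R^d)\mid p(t)\in f(x(t),u(t))+F(u(t))\text{ on }I\}.$$
Products of function spaces carry the maximum norm.

**Theorem 5.2:** *In this setting consider the statements:*

(i) *for each $t\in[0,T]$,*
$$0\in\nabla_uf(\bar x(t),\bar u(t))^Tp^*+D_1^*F\big(\bar u(t)\,|-f(\bar x(t),\bar u(t))\big)(p^*)\ \Longrightarrow\ p^*=0;$$

(ii) *$\sup_I\operatorname{reg}(H_I;(\bar x,\bar u)\,|\,0)<\infty$;*

(iii) *for each $t\in[0,T]$, the mapping $G_t$ is strongly regular at $\bar u(t)$ for 0.*

*Then* (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii). *If $\operatorname{gph}F$ is locally connected, then* (i) $\Leftrightarrow$ (ii). *If, in addition, $\mathcal H^{d+1}(\operatorname{gph}F)=0$, then all three statements are equivalent.*

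**Proof:** We use the Lyusternik–Graves theorem [11, Theorem 5E.1]. It states that adding a function with Lipschitz modulus $\mu$ to a closed-graph mapping with regularity modulus at most $\kappa$, where $\kappa\mu<1$, gives a modulus at most $\kappa/(1-\kappa\mu)$.

The change of variables $(x,u)\mapsto(r,u)$, with $r:=\dot x-g(x,u)$, is a local $C^1$ diffeomorphism. By Grönwall's lemma, its derivative at $(\bar x,\bar u)$ and the inverse of this derivative are bounded uniformly in $I$. In the new variables $H_I$ becomes
$$(r,u)\longmapsto(r,\mathcal G_I(u))+(0,P(r,u)),\qquad P(r,u):=f(x,u)-f(\bar x,u).$$
Here $\mathcal G_I$ is the mapping in (SA) with $K=I$ and $\sigma(t,u)=f(\bar x(t),u)$.

The function $P$ is $C^1$ and $P(0,\bar u)=0$. Another use of Grönwall's lemma gives
$$\|[P'(0,\bar u)(r,v)](t)\|\le c\int_{t_1}^t\max\{\|r(s)\|,\|v(s)\|\}\,ds,$$
with $c>0$ independent of $I$. Hence the Lipschitz modulus of $P$ at $(0,\bar u)$ is at most $c(t_2-t_1)$ in the maximum norm. It is at most $c/\lambda$ in the weighted norm $\max_te^{-\lambda t}\|\cdot\|$, where $\lambda>0$.

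Assume (i). By (2) and (5), the number $\bar\nu$ for $K=[0,T]$ and $k=1$ is finite. Since (6) is a pointwise estimate, the mapping $(r,u)\mapsto(r,\mathcal G_I(u))$ has modulus at most $\kappa:=\max\{1,\bar\nu\}$ in every weighted norm. With $\lambda:=2c\kappa$, the perturbed mapping has modulus at most $2\kappa$ in that norm. Its modulus in the maximum norm is then at most $2\kappa e^{\lambda T}$. This proves (ii).

Assume (ii). On all sufficiently short intervals we may subtract $P$ and conclude that $\mathcal G_I$ is regular. If the graph is locally connected, Theorem 3.1(ii) gives (i).

The assertions involving (iii) follow from (2), Corollary 3.3 and Theorem 5.1. ∎

If $F$ has a convex graph, Proposition 4.1(i) reduces (i) to ordinary pointwise regularity. For continuous controls, and with uniformity over subintervals, this gives the extension to convex graphs proposed at the end of [1]. For differential variational inequalities, on the other hand, (ii) already forces strong regularity.

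Uniformity in $I$ is needed for the converse. Take $\dot x=u$, $f(x,u)=x-1$, $F\equiv\mathbb R_+$ and $\bar x(t)=t$ on $[0,1]$. Then $H_{[0,1]}$ is regular by the Robinson–Ursescu theorem, because $x\equiv0$ is strictly feasible, but $G_1$ is not regular. A characterization of regularity on a single fixed interval would have to account for the action of the control through the state, and we do not give one here.
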